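# Forecasting the Out-of-Sample Error Distribution from a Sublinear Sample with Sub-Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation describes the errors of a model trained on the data at hand. We ask whether the same data determine the error distribution of a model trained on a far larger sample. We show that they do, even when they are too few to train a useful model.

Let the $p$ features be jointly sub-Gaussian, with unknown covariance and dependence, and let the response have a bounded fourth moment. Consider a linear predictor fitted with a convex loss, either Lipschitz or smooth, and a fixed positive ridge penalty. For every $\varepsilon>0$ there is $c>0$ such that $O(p^{1-c})$ observations estimate its out-of-sample error distribution to accuracy $\varepsilon$ in bounded Lipschitz distance. This holds at every larger training size $N\gtrsim p$, including $N=\infty$. The method also covers a fixed number of gradient steps on a smooth nonconvex loss.

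For ridge regression, and for ridgeless regression under a spectral gap, $c$ can be taken of order $\varepsilon^2/\log(1/\varepsilon)$. At $N=\infty$ it cannot exceed order $\varepsilon^2$, even for standard Gaussian features. If sub-Gaussian tails are weakened to bounded moments of all orders, no $c>0$ works for small $\varepsilon$.

## 1 INTRODUCTION

The distribution of a model's prediction errors determines its risk under any loss and the length of its prediction intervals. Patil, Rinaldo, and Tibshirani (2022) estimate this distribution for high-dimensional ridge regression from leave-one-out and generalized cross-validation residuals. They close by asking how far such results extend to learners with no leave-one-out formula.

Often the model of interest has not been trained yet. An analyst holding a pilot sample may want to know how short the prediction intervals would be with a hundred times more data, or which penalty will then be best. In the limit, the analyst wants the distribution of the errors that no amount of data removes. Residuals do not answer these questions directly, because they reflect the estimation error at the pilot size. When the pilot size $n$ is much smaller than the dimension $p$, every fitted coefficient vector can be almost orthogonal to the one that a large sample would produce.

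We show that the future error distribution can still be estimated when the features are sub-Gaussian. We replace the learner and its score by a polynomial in the training data. The cross-validation estimate for this surrogate is exactly a polynomial in the reciprocal of the training size, so it can be evaluated far beyond $n$. The main work is to prove that a surrogate of bounded degree is accurate for all sub-Gaussian feature distributions at once.

### 1.1 Summary of Contributions

The upper bounds below assume sub-Gaussian features, a fourth moment bound, and a training size $N\ge n$ that is at least a fixed multiple of $p$.

- For convex Lipschitz or smooth losses with a fixed positive ridge penalty, $O(p^{1-c})$ observations forecast the joint law of response and prediction, where $c>0$ depends on the accuracy (Theorem 1). This covers support vector machines and logistic, quantile, and Huber regression. No model for the response is assumed.
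- For ridge regression at accuracy $\varepsilon$, we obtain $c\gtrsim\varepsilon^2/\log(1/\varepsilon)$. The penalty may be zero if there is a spectral gap (Theorem 2).
- Bounded Lipschitz scores can be forecast for first-order algorithms with a fixed number of Lipschitz steps, without convexity (Theorem 3).
- For population ridge regression, the order of $c$ is optimal up to the logarithm (Theorem 4). Bounded moments of all orders cannot replace the tail assumption (Theorem 5).

### 1.2 Related Work

Work on cross-validated error distributions concerns the available training size. Besides the paper above, see Patil et al. (2024) for gradient descent on least squares and Amann et al. (2023) for stable algorithms. Deterministic equivalents give the mean squared error of ridge regression at other sizes in terms of population spectral quantities (Misiakiewicz and Saeed, 2024). Empirical extrapolation of learning curves is reviewed by Viering and Loog (2023).

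The closest work is that of Kong and Valiant (2018), who follow Dicker (2014). They estimate the residual *variance* of the best linear predictor from $O(\sqrt p)$ observations when the covariance is known. They need $O(p^{1-c})$ observations in a linear model with unknown covariance; see Verzelen and Gassiat (2018) for a related lower bound. Their classification result assumes Gaussian features and a logistic model. Chen et al. (2024) use moment methods for generalized linear models when $p\asymp n$. Lee et al. (2023) use polynomial approximation to estimate optimal values in well-specified linear bandits. El Karoui and Purdom (2018) deconvolve regression residuals when $p<n$. To our knowledge, Theorem 1 is the first guarantee with sublinear sample size for the full error distribution, or for general convex learners without a response model.

We borrow several tools. Polynomial approximation followed by unbiased estimation appears in Lepski et al. (1999) and Cai and Low (2011). Our graph statistics extend the cycles and paths of Kong and Valiant (2017, 2018). Extrapolation in the reciprocal sample size is the generalized jackknife (Schucany et al., 1971). Our lower bounds match moments along a hidden direction, as in Diakonikolas et al. (2017).

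Tree expansions of iterative algorithms are familiar from universality theory (Bayati et al., 2015; Wang et al., 2024), which treats matrices with independent entries or invariance properties. We assume only independent rows. Our approximation argument therefore uses higher-order leave-out bounds, related to those of Erdős et al. (2013) and Han (2025), and needs no limiting description of the iterates.

## 2 PRELIMINARIES

Let $z=(x,y)\in\mathbb R^p\times\mathbb R$ have an unknown distribution. We observe a pilot sample of $n$ independent copies. The model to be assessed is trained on a sample $S_N$ of $N$ independent copies, which may contain the pilot sample. For $N=\infty$, averages over $S_N$ mean expectations. We write $|\cdot|$ for the Euclidean norm.

### 2.1 Convex Learners and First-Order Algorithms

Given a convex loss $\ell(y,\cdot)$, let

$$\widehat\beta_{N,\lambda}=\arg\min_\beta\ \frac1N\sum_{z_i\in S_N}\big[\ell(y_i,x_i^\top\beta)-\ell(y_i,0)\big]+\frac\lambda2|\beta|^2. \tag{1}$$

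Ridge regression has $\ell(y,u)=(y-u)^2/2$. At $\lambda=0$ we take its minimum norm solution.

A *first-order algorithm* computes functions $h_1,\dots,h_T$ by

$$v_t=\frac1N\sum_{z_i\in S_N}x_i\,\sigma_t\big(z_i,h_1(x_i),\dots,h_{t-1}(x_i)\big),\qquad h_t(x)=x^\top B_tv_t. \tag{2}$$

The scalar functions $\sigma_t$ and the matrices $B_t$ are known and do not depend on $N$. Gradient descent on (1) has this form, and its prediction is a linear combination of $h_1,\dots,h_T$.

### 2.2 Out-of-Sample Error

For an independent test point $z_0$, our target is

$$P_N=P_{N,\lambda}=\mathcal L\big((y_0,x_0^\top\widehat\beta_{N,\lambda})\mid S_N\big).$$

The out-of-sample error distribution is the image of $P_N$ under $(y,f)\mapsto y-f$.

Let BL be the set of functions bounded by one and 1-Lipschitz in the $\ell_1$ norm. Write $P\phi=\int\phi\,dP$ and $d(P,Q)=\sup_{\phi\in\mathrm{BL}}|P\phi-Q\phi|$. Passing from joint laws to error distributions does not increase $d$.

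For an algorithm (2) and a score function $\psi$, the corresponding target is

$$\Psi_N=\mathbb E\big[\psi(z_0,h_1(x_0),\dots,h_T(x_0))\mid S_N\big].$$

### 2.3 Proposed Estimators

Put $\sigma_{T+1}=\psi$. The estimator of $\Psi_N$ has parameters $\omega$ and $M_1,\dots,M_{T+1}$, and is built in four steps.

**Smooth.** In each dimension, fix a Schwartz probability density $\kappa$ whose Fourier transform is supported in the unit ball. With $[\cdot]_\omega$ denoting clipping to $[-\omega,\omega]$, set

$$\sigma_t^\circ(z,u)=\int\sigma_t(z,u+s/\omega)\kappa(s)\,ds-\sigma_t(z,0)+[\sigma_t(z,0)]_\omega. \tag{3}$$

For $t=1$ there is no argument $u$, and only the clipping remains.

**Expand.** Let $\tau_t(z,\cdot)$ be the Taylor polynomial of $\sigma_t^\circ(z,\cdot)$ at zero, of degree $M_t-1$. Run (2) on a sample $S$ with $\tau_t$ in place of $\sigma_t$. Score the result at $z$ with $\tau_{T+1}$, and call the score $G(z;S)$.

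**Cross-validate.** Let $\mathrm{CV}(m)$ be the average of $G(z;S)$ over all $m$-point subsets $S$ of the pilot sample and all remaining pilot points $z$.

**Extrapolate.** With $D=\prod_tM_t$, define

$$\widehat\Psi_N=\sum_{m=1}^D\mathrm{CV}(m)\prod_{1\le l\le D,\ l\ne m}\frac{1/N-1/l}{1/m-1/l}. \tag{4}$$

To estimate $P_N$, we apply this construction to gradient descent and finitely many scores $\phi\in\mathrm{BL}$. We then choose a probability measure $\widehat P_N$ that nearly matches the estimated scores (Appendix B.1).

## 3 DISTRIBUTION ESTIMATION

A single constant $a\ge1$, known to the analyst, governs all assumptions.

**Assumption 1** (Feature distribution). For every unit vector $u$, $\mathbb E\exp\{(u^\top x)^2/a^2\}\le2$.

This bounds the spectrum of $\Sigma=\mathbb Exx^\top$ from above. It allows dependent coordinates and does not require quadratic forms in $x$ to concentrate. Examples include Gaussian mixtures with bounded means and covariances, and centered Lipschitz images of standard Gaussian vectors. It is not comparable with the assumption of Patil et al. (2022), who allow heavier tails but require a linear image of independent coordinates.

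**Assumption 2** (Response distribution). $\mathbb Ey^4\le a^4$.

**Assumption 3** (Loss). Each $\ell(y,\cdot)$ is convex. Either all are $a$-Lipschitz, or all have an $a$-Lipschitz derivative with $|\ell'(y,0)|\le a(1+|y|)$.

**Theorem 1** (Convex learners). *For every $a\ge1$ and $\varepsilon\in(0,1/2)$ there are $c\in(0,1)$ and $C<\infty$ with the following property. Suppose Assumptions 1–3 hold, $\lambda\in[1/a,a]$, and*

$$n\ge Cp^{1-c},\qquad \max\{n,p/a\}\le N\le\infty. \tag{5}$$

*Then the estimator, with parameters depending only on $a$ and $\varepsilon$, satisfies $\mathbb E\,d(\widehat P_N,P_N)\le\varepsilon$.*

The target is conditional on a training set that is mostly unobserved, so part of the assertion is that $P_N$ is nearly deterministic. Letting $\varepsilon$ decrease slowly gives consistency whenever $n\to\infty$ and $p\le n^{1+o(1)}$. This includes every proportional regime.

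For squared loss, the exponent is explicit and the penalty may vanish. Let $\widehat\Sigma_N$ be the average of $x_ix_i^\top$ over $S_N$.

**Assumption 4** (Spectral gap). With probability at least $1-a/N$, every nonzero eigenvalue $s$ of $\widehat\Sigma_N$ satisfies $s+\lambda\ge1/a$.

**Theorem 2** (Ridge and ridgeless regression). *Consider squared loss with $\lambda\in[0,a]$, under Assumptions 1, 2, and 4. There is a constant $C_a$ such that, for every $\varepsilon\in(0,1/2)$, an estimator satisfies $\mathbb E\,d(\widehat P_N,P_N)\le\varepsilon$ under (5), with $C=C(a,\varepsilon)$ and*

$$c=\frac{\varepsilon^2}{C_a\log(1/\varepsilon)}.$$

Assumption 4 is automatic for $\lambda\ge1/a$. At $N=\infty$ it holds whenever $\Sigma\succeq I/a$.

For large enough $a$, it also holds at $\lambda=0$ when $N/p$ is bounded away from one, $\Sigma$ has spectrum bounded below, and $\Sigma^{-1/2}x$ has i.i.d. centered sub-Gaussian coordinates. In that case the whitened design has smallest singular value at least a constant times $\sqrt{\max\{N,p\}}$, except with exponentially small probability (Rudelson and Vershynin, 2009). The error distribution can then be forecast on either side of the interpolation threshold.

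## 4 FUNCTIONAL ESTIMATION

Theorem 1 follows from a result that does not involve convexity.

**Assumption 5** (Algorithm and score). For $t\le T$, $\|B_t\|_{\rm op}\le a$, the function $\sigma_t(z,\cdot)$ is $a$-Lipschitz, and $\mathbb E\sigma_t(z,0)^4\le a^4$. The score $\psi(z,\cdot)$ is $a$-Lipschitz and $|\psi|\le a$.

**Theorem 3** (First-order algorithms). *Given $a,T$, and $\varepsilon>0$, one can choose $\omega,M_1,\dots,M_{T+1}$ and $C$ so that, under Assumptions 1 and 5,*

$$\mathbb E|\widehat\Psi_N-\Psi_N|\le\varepsilon+C\sqrt{\frac{(1+p/n)^D}{n}}$$

*whenever $n>D$ and $\max\{C,p/a\}\le N\le\infty$.*

The second term is small once $n$ is a large multiple of $p^{1-1/(D+1)}$.

As an example, train $W$ in a model $g(W^\top x)$ of fixed width by a fixed number of gradient steps from a given $W_0$. The theorem applies if the gradient of $u\mapsto\ell(y,g(u))$ is uniformly Lipschitz and has a bounded fourth moment at $W_0^\top x$. This includes smooth neural networks whose first layer is trained.

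**Proof overview.** Approximating each $\sigma_t$ in mean square is not enough, since a later polynomial can magnify an error that is small only in mean square. We attach a weight to each training point and control all moments of all mixed derivatives in distinct weights. Multiplication by the Gram matrix is continuous in this family of norms, uniformly in the dimension. The smoothed iterates have sub-Gaussian moments, so their Taylor expansions converge in the same norms. Choosing the degrees from the last step backward then gives an accurate surrogate. Finally, the surrogate is a sum over connected graphs, and a cycle count bounds the variance of (4).

## 5 LOWER BOUNDS

Both results in this section concern the error distribution of population ridge regression, that is, the law of $y-x^\top\widehat\beta_{\infty,\lambda}$.

**Theorem 4** (Gaussian features). *There are absolute constants $c_0>0$ and $n_0$ such that the following holds for $p\ge n\ge n_0$ and $\lambda\ge0$. Over distributions with $x\sim\mathcal N(0,I_p)$ and $y\in\{-1,1\}$, every estimator has worst-case expected $d$-error at least*

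$$\frac{c_0}{1+\lambda}\min\left\{1,\sqrt{\frac{\log(e+p/n)}{\log n}}\right\}.$$

If $n\le p^{1-\theta}$, this is at least a constant times $\sqrt\theta$. Now fix $a\ge2$, $\lambda\in[1/a,a]$, and a small $\varepsilon$. Under Assumptions 1 and 2, Theorems 2 and 4 place the sample complexity, for large $p$, between

$$p^{1-C_a\varepsilon^2}\qquad\text{and}\qquad C(a,\varepsilon)\,p^{1-\varepsilon^2/(C_a\log(1/\varepsilon))}.$$

In particular, as $n\to\infty$, uniformly consistent estimation is possible exactly when $p\le n^{1+o(1)}$. For the distributions in Theorem 4, the mean squared error needs only order $\sqrt p$ observations (Kong and Valiant, 2018). The full distribution is therefore much harder to forecast than its second moment.

**Theorem 5** (Moments do not suffice). *Fix $\lambda\ge0$. There are $\varepsilon_0>0$ and finite constants $\mu_1,\mu_2,\dots$ with the following property. Let $\theta\in(0,1)$, let $p$ be sufficiently large, and let $n=\lfloor p^{1-\theta}\rfloor$. Every estimator has worst-case expected $d$-error at least $\varepsilon_0$ over distributions with $y\in\{-1,1\}$ and $\mathbb E|u^\top x|^r\le\mu_r$ for all integers $r\ge1$ and unit vectors $u$.*

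## 6 OTHER APPLICATIONS

### 6.1 The Noise Distribution

Suppose Assumptions 1 and 2 hold, $\Sigma\succeq I/a$, and $y=x^\top\beta+\xi$ with $\mathbb E[x\xi]=0$. Theorem 2 at $\lambda=0$ and $N=\infty$ estimates the law of $\xi$ from $O(p^{1-c})$ observations. It requires no sparsity, no knowledge of $\Sigma$, and no independence between $\xi$ and $x$.

### 6.2 Prediction Intervals

Apply Theorem 1 or 2 with $\varepsilon=\delta^3$. Choose an interval $[l,u]$ of mass at least $1-\alpha$ under the forecast error distribution. With probability at least $1-\delta$, the interval

$$x_0^\top\widehat\beta_{N,\lambda}+[l-\delta,u+\delta]$$

has coverage at least $1-\alpha-\delta$, conditional on both samples. Indeed, Markov's inequality gives $d(\widehat P_N,P_N)\le\delta^2$ with that probability, and $(\delta-\operatorname{dist}(y-f,[l,u]))_+$ belongs to BL. The interval's length is thus known before the model is trained.

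### 6.3 Regularization Tuning

**Corollary 6.** *After changing $c$ and $C$, Theorem 1 holds in the form*

$$\mathbb E\sup_{\lambda\in[1/a,a]}d(\widehat P_{N,\lambda},P_{N,\lambda})\le\varepsilon,$$

*with $\widehat P_{N,\lambda}$ piecewise constant in $\lambda$. If $\widehat\lambda$ minimizes $\widehat P_{N,\lambda}\phi$ over this range for some $\phi\in\mathrm{BL}$, then $\mathbb E[P_{N,\widehat\lambda}\phi-\inf_\lambda P_{N,\lambda}\phi]\le2\varepsilon$.*

## 7 DISCUSSION

With sub-Gaussian features, the error distribution of a ridge-penalized convex learner can be estimated from polynomially fewer observations than are needed to approximate its coefficients.

These are results about sample complexity. At fixed accuracy, (4) uses polynomially many evaluations of the surrogate, but the degrees and constants in our proofs are too large for direct use. We have not determined the order of $c$ for losses other than squared loss, and a logarithmic gap remains for ridge regression. The theory also leaves out penalties such as the lasso, a growing number of nonconvex steps, and features with independent heavy-tailed coordinates. Theorem 5 does not rule out the last case.

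# Supplementary Material

Appendix A proves Theorem 3. Appendix B derives Theorems 1 and 2 and Corollary 6. Appendix C proves the lower bounds. Constants $C$ may change between lines. In Appendices A and B they never depend on $n$, $N$, $p$, or the distribution beyond the stated bounds. We write $\|\cdot\|_q$ for the $L^q$ norm.

## A PROOFS RELATED TO Theorem 3

For now let $N<\infty$ and $p\le aN$. Denote the training points by $z_1,\dots,z_N$ and their feature matrix by $X$.

Assumption 1 gives $\|u^\top x\|_2\le a|u|$ and $\|u^\top x\|_q\le Ca\sqrt q\,|u|$. For unit $u$ it also gives $\mathbb E\exp(|Xu|^2/a^2)\le2^N$. A union bound over a $1/2$-net of size $5^p$ yields

$$\mathbb P\{\|X\|_{\rm op}^2>4a^2(N+2p+s)\}\le e^{-s}.$$

Thus each moment of $\|X\|_{\rm op}^2/N$ is bounded. With $L=16a^3$, the event $\mathcal E=\{\|X\|_{\rm op}^2\le LN\}$ has probability at least $1-e^{-N}$. Write $\operatorname{rms}(\xi)=(N^{-1}\sum_i\xi_i^2)^{1/2}$. On $\mathcal E$,

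$$\Big|\frac1N\sum_ix_i\xi_i\Big|\le\sqrt L\operatorname{rms}(\xi),\qquad \operatorname{rms}(Xv)\le\sqrt L\,|v|. \tag{6}$$

### A.1 Smoothing

Take $\omega\ge a$, and mark quantities computed with (3) by a circle. By Assumption 5, the function $\Delta(z)=\max_t\sup_u|\sigma_t(z,u)-\sigma_t^\circ(z,u)|$ satisfies $\|\Delta\|_2\le C/\omega$. On $\mathcal E$, (6) gives

$$|v_t-v_t^\circ|\le\sqrt L\operatorname{rms}(\Delta(z_i))+a^2L\sum_{s<t}|v_s-v_s^\circ|.$$

Both $\psi$ and $\psi^\circ$ are bounded by $a$ and $a$-Lipschitz. Hence

$$\mathbb E|\Psi_N-\Psi_N^\circ|\le C(a,T)/\omega+2ae^{-N}. \tag{7}$$

Fix $\omega$ so that the first term is at most $\varepsilon/4$. Constants may now depend on $\omega$.

Each directional derivative of $\sigma_t^\circ(z,\cdot)$ is bounded by $a$ and has Fourier support in the ball of radius $\omega$. Bernstein's inequality states that a bounded function $f$ with such support satisfies $\|\partial_ef\|_\infty\le\omega\|f\|_\infty$ for unit $e$. Therefore, in multilinear operator norm,

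$$|\sigma_t^\circ(z,0)|\le C,\qquad|\nabla^r\sigma_t^\circ(z,u)|\le a\omega^{r-1}\quad(r\ge1). \tag{8}$$

### A.2 Polynomial Approximation

Give the training points deterministic weights $w\in[0,1]^N$. The test point has weight $w_0=0$. A *field* is a family $F_j(w)$, $0\le j\le N$, of functions of $z_0,\dots,z_N$, smooth in $w$, with the following property:

$$\text{if }w_i=0\text{ and }j\ne i,\text{ then }F_j(w)\text{ does not depend on }z_i. \tag{9}$$

For $A\subseteq\{1,\dots,N\}$, let $\partial_A=\prod_{i\in A}\partial/\partial w_i$. For $k,q\ge1$, define

$$\|F\|_{k,q}=\sup_{j,\ w,\ |A|\le k}N^{|A\setminus\{j\}|/2}\,\|\partial_AF_j(w)\|_q.$$

These norms increase with $k$ and $q$. For a tuple of fields we take the largest norm of a component.

Fields are preserved by pointwise products, by compositions $g(H)_j=g(z_j,H_j)$ with $g(z,\cdot)$ smooth, and by the maps

$$(K_tF)_i(w)=\frac1N\sum_{j=1}^Nw_j\,x_i^\top B_tx_j\,F_j(w).$$

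**Lemma 7** (Continuity). *For fields $F,F'$ and a tuple $H$ of at most $T$ fields:*

1. $\|FF'\|_{k,q}\le2^k\|F\|_{k,2q}\|F'\|_{k,2q}$.
2. $\|g(H)\|_{k,q}\le C(1+\|H\|_{k,2kq})^k\max_{0\le r\le k}\sup_{j,w}\|\nabla^rg(z_j,H_j(w))\|_{2q}$.
3. $\|K_tF\|_{k,q}\le C\|F\|_{k+1,2q}$.

*Here $C$ depends only on $a,T,k,q$.*

*Proof.* The Leibniz rule expands $\partial_A(F_jF'_j)$ over subsets of $A$. The chain rule expands $\partial_Ag(z_j,H_j)$ over partitions of $A$. In both cases the exponents $|A'\setminus\{j\}|$ of the pieces $A'$ add to $|A\setminus\{j\}|$. Hölder's inequality gives the first two claims.

For the third, put $k_{ij}=x_i^\top B_tx_j/N$. Assumption 1 and $p\le aN$ give $\|k_{ii}\|_{2q}\le C$. Conditioning on $x_j$ gives $\|k_{ij}\|_{2q}\le CN^{-1/2}$ for $i\ne j$. Let $\Phi=\|F\|_{k+1,2q}$. We must bound

$$\partial_A(K_tF)_i=\sum_jw_jk_{ij}\,\partial_AF_j+\sum_{j\in A}k_{ij}\,\partial_{A\setminus\{j\}}F_j$$

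in $L^q$ by $C\Phi N^{-|A\setminus\{i\}|/2}$.

Terms with $j=i$ obey this bound by Hölder's inequality. Each of the at most $2k$ terms with $j\in A\setminus\{i\}$ has norm at most $CN^{-1/2}\Phi N^{-(|A|-1)/2}$, which suffices. It remains to treat

$$R=\sum_{j\notin A\cup\{i\}}w_jk_{ij}\,\partial_AF_j(w).$$

If $i\in A$, the triangle inequality gives $\|R\|_q\le CN^{1/2}\Phi N^{-|A|/2}$, as required.

If $i\notin A$, let $w^{i\to s}$ be $w$ with its $i$th coordinate set to $s$, and write

$$\partial_AF_j(w)=\partial_AF_j(w^{i\to0})+\int_0^{w_i}\partial_{A\cup\{i\}}F_j(w^{i\to s})\,ds.$$

The integral is absent for $i=0$. The integrals contribute at most $CN^{1/2}\Phi N^{-(|A|+1)/2}$ to $\|R\|_q$. The other terms sum to $x_i^\top B_tv$, where

$$v=\frac1N\sum_{j\notin A\cup\{i\}}w_jx_j\,\partial_AF_j(w^{i\to0}).$$

By (9), $v$ is independent of $z_i$, so $\|x_i^\top B_tv\|_q\le C\|\,|v|\,\|_q$. Moreover, $|v|$ is at most $\|X\|_{\rm op}/\sqrt N$ times the root mean square of its scalar coefficients. The Hölder and Minkowski inequalities give $\|\,|v|\,\|_q\le C\Phi N^{-|A|/2}$. ∎

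Define the weighted versions of the smoothed algorithm and its surrogate by

$$U^t=\sigma_t^\circ(H^{<t}),\quad H^t=K_tU^t,\qquad\widetilde U^t=\tau_t(\widetilde H^{<t}),\quad\widetilde H^t=K_t\widetilde U^t.$$

Here $H^{<t}=(H^1,\dots,H^{t-1})$, and the fields $U^t,\widetilde U^t$ are also defined for $t=T+1$. By (8), Lemma 7, and induction on $t$,

$$\|H^t\|_{k,q}\le C_{k,q}\quad\text{for all }k,q. \tag{10}$$

Taylor approximation needs a sharper bound on the growth in $q$.

**Lemma 8** (Moments of the iterates). *There is $C_*$, independent of $q$, such that $\|H_i^t(w)\|_q\le C_*\sqrt q$ for all $i,t,w$, once $N\ge N_0(q)$.*

*Proof.* Write $H_i^t(w)=x_i^\top B_tv_t(w)$, where $v_t(w)=N^{-1}\sum_jw_jx_jU_j^t(w)$. Put $w'=w^{i\to0}$.

On $\mathcal E$, (6), (8), and induction give $|v_t(w')|\le C$. Separating the $i$th summand and using $|x_i|\le\sqrt{LN}$ gives, for $i\ge1$,

$$|v_t(w)-v_t(w')|\le CN^{-1/2}\big(1+|H_i^{<t}(w)|\big)+C\sum_{s<t}|v_s(w)-v_s(w')|.$$

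Iterating and multiplying by $a|x_i|$, we get $|H_i^t(w)-H_i^t(w')|\le C(1+|H_i^{<t}(w)|)$. Another induction shows that, on $\mathcal E$,

$$|H_i^t(w)|\le C\Big(1+\sum_{s\le t}|x_i^\top B_sv_s(w')|\,\mathbf 1\{|v_s(w')|\le C\}\Big).$$

This also holds for $i=0$, since then $w'=w$. Each $v_s(w')$ is independent of $x_i$, so the right side has $L^q$ norm at most $C\sqrt q$.

On the complement, (10) gives $\|H_i^t(w)\mathbf 1_{\mathcal E^c}\|_q\le C_{1,2q}e^{-N/(2q)}$. This is at most one for large $N$. ∎

**Lemma 9** (Accuracy of the surrogate). *For every $t\le T+1$, $k,q\ge1$, and $\eta>0$, there are $M_1,\dots,M_t$ and $N_0$ such that*

$$\max_{s\le t}\|U^s-\widetilde U^s\|_{k,q}\le\eta\quad\text{for }N\ge N_0.$$

*These integers depend only on $a,T,\omega,t,k,q,\eta$.*

*Proof.* We use induction on $t$, for all $k,q,\eta$ simultaneously. For $t=1$, take $M_1=1$, so that $U^1=\widetilde U^1$.

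For $t>1$, put $M=M_t$ and $\rho=\sigma_t^\circ-\tau_t$. Then

$$U^t-\widetilde U^t=\rho(H^{<t})+\big[\tau_t(H^{<t})-\tau_t(\widetilde H^{<t})\big].$$

For $r\le k<M$, Taylor's theorem and (8) give $|\nabla^r\rho(z,u)|\le a\omega^{M-1}|u|^{M-r}/(M-r)!$. By Lemma 8, for $N$ large in terms of $M$ and $q$,

$$\sup_{j,w}\|\nabla^r\rho(z_j,H_j^{<t}(w))\|_{2q}\le a\omega^{M-1}\frac{(TC_*\sqrt{2qM})^{M-r}}{(M-r)!}.$$

The right side tends to zero as $M\to\infty$. By Lemma 7(2) and (10), we can fix $M$ so that $\|\rho(H^{<t})\|_{k,q}\le\eta/2$ for large $N$.

Now $\tau_t$ has fixed degree and bounded coefficients. Telescope each monomial, and apply Lemma 7(1) and (10). This yields $q'\ge q$ and $C$, depending on $M$ but not on the earlier degrees, such that

$$\|\tau_t(H^{<t})-\tau_t(\widetilde H^{<t})\|_{k,q}\le C\|H^{<t}-\widetilde H^{<t}\|_{k,q'}$$

whenever the last norm is at most one. By Lemma 7(3), that norm is at most $C\max_{s<t}\|U^s-\widetilde U^s\|_{k+1,2q'}$. Choose $M_1,\dots,M_{t-1}$ by the induction hypothesis, applied with $k+1$, $2q'$, and a sufficiently small tolerance below $\eta$. ∎

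Apply the lemma with $t=T+1$ and $\eta=\varepsilon/4$, and evaluate at $j=0$ and $w=(1,\dots,1)$. For large $N$,

$$\mathbb E\big|\Psi_N^\circ-\mathbb E[G(z_0;S_N)\mid S_N]\big|\le\varepsilon/4. \tag{11}$$

### A.3 Graph Statistics

Let $\Gamma=(V,E)$ be a connected multigraph, with loops allowed. Give each oriented edge a matrix $B_e$ of operator norm at most $b$, and each vertex a function $g_u$ bounded by $b$. Define

$$M_\Gamma((z_u)_{u\in V})=\prod_{u\in V}g_u(z_u)\prod_{e=(u,u')\in E}x_u^\top B_ex_{u'},\qquad r(\Gamma)=|E|-|V|+1.$$

**Lemma 10** (Cycle count). *For independent arguments, $|\mathbb EM_\Gamma|\le Cp^{r(\Gamma)}$. Let $U_\Gamma$ be the average of $M_\Gamma$ over injective assignments of $V$ to a sample of size $n\ge|V|$. Then*

$$\operatorname{Var}U_\Gamma\le Cp^{2r(\Gamma)}\frac{(1+p/n)^{|V|-1}}n.$$

*The variance bound also holds if one vertex is integrated out before averaging. The constant depends only on $a,b,|E|$.*

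*Proof.* Choose a spanning tree. Expand each of the $r(\Gamma)$ remaining edges as

$$x_u^\top B_ex_{u'}=\sum_{l=1}^p(x_u)_l(B_ex_{u'})_l.$$

This produces $p^{r(\Gamma)}$ expectations over trees. By Assumption 1, their vertex functions have bounded moments of every order.

Integrate out a leaf with function $g$. The result is a linear form in its neighbor's features, with coefficient vector of norm at most $b|\mathbb E[xg(z)]|\le ab\|g\|_2$. Absorbing this form into the neighbor's function preserves bounded moments of every order. Repeating the step bounds each tree expectation by a constant.

For the variance, consider two assignments sharing $s$ sample points. Their covariance vanishes if $s=0$. If $s\ge1$, their product corresponds to two copies of $\Gamma$ glued at $s$ vertices. The glued graph $\Gamma'$ is connected and has $r(\Gamma')=2r(\Gamma)+s-1$. The covariance is therefore at most $Cp^{2r(\Gamma)+s-1}$ in absolute value.

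Such pairs form a fraction at most $Cn^{-s}$ of all pairs. Summing over $1\le s\le|V|$ gives the bound. If a vertex is integrated out, give it a fresh independent argument in each copy and argue in the same way. ∎

### A.4 Completing the Proof

Multiply out the polynomials defining $G(z;S)$ for a sample of size $m$. The result is a bounded number of terms indexed by rooted trees with at most $D$ edges. The edge bound holds because a polynomial of degree $M_t-1$, followed by one new edge, multiplies the largest edge count by at most $M_t$.

A tree with $e$ edges contributes $m^{-e}$ times the sum of its monomial over all assignments of the nonroot vertices to $S$, with $z$ at the root. The trees, their matrices, and their bounded vertex functions do not depend on $m$.

Group these assignments according to which vertices coincide. Each pattern gives a connected multigraph $\Gamma$ with $e$ edges and some number $v$ of nonroot vertices. Its average over injective assignments appears with coefficient

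$$c_\Gamma(m)=\frac{m(m-1)\cdots(m-v+1)}{m^e},\qquad0\le c_\Gamma(m)\le m^{-r(\Gamma)}.$$

Consequently, with $U_\Gamma$ computed on the pilot sample,

$$\mathrm{CV}(m)=\sum_\Gamma c_\Gamma(m)U_\Gamma.$$

This holds also when $m<v$ for some graphs, since their coefficients then vanish. Each $c_\Gamma$ is a polynomial in $1/m$ of degree at most $D-1$. Thus the interpolation (4) is exact:

$$\widehat\Psi_N=\sum_\Gamma c_\Gamma(N)U_\Gamma,\qquad\mathbb E\widehat\Psi_N=\mathbb EG(z_0;S_N).$$

Since $c_\Gamma(N)\le(a/p)^{r(\Gamma)}$, Lemma 10 gives $\operatorname{Var}\widehat\Psi_N\le C(1+p/n)^D/n$. The same lemma, applied to $S_N$ with the root integrated out, gives $\operatorname{Var}\mathbb E[G(z_0;S_N)\mid S_N]\le C/N$. The two variables have the same mean. Whatever the dependence between the samples,

$$\mathbb E\big|\widehat\Psi_N-\mathbb E[G(z_0;S_N)\mid S_N]\big|\le\frac C{\sqrt N}+C\sqrt{\frac{(1+p/n)^D}n}. \tag{12}$$

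Combining (7), (11), and (12) proves the theorem for finite $N$.

Finally, fix the distribution and let $N\to\infty$. The law of large numbers and Lipschitz continuity show inductively that each $v_t$ converges in probability to its population version. Hence $\Psi_N\to\Psi_\infty$ in $L^1$. By (4), also $\widehat\Psi_N\to\widehat\Psi_\infty$ in $L^1$. ∎

## B PROOFS RELATED TO Theorems 1 and 2

For $N=\infty$, interpret $\operatorname{rms}$ as the population $L^2$ norm and $\mathcal E$ as the sure event. Then (6) still holds. It suffices to prove each theorem with error $C_a\varepsilon$ and then rescale $\varepsilon$.

Let $P^\beta$ be the law of $(y_0,x_0^\top\beta)$. We have $d(P^\beta,P^{\beta'})\le a|\beta-\beta'|$ and $d\le2$.

### B.1 From Functionals to Distributions

Choose a finite set $\mathcal F\subset\mathrm{BL}$ that approximates every member of BL within $\varepsilon$ on $[-1/\varepsilon,1/\varepsilon]^2$. Include in $\mathcal F$ the function

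$$\chi(y,f)=\min\{1,(\max\{|y|,|f|\}-1/\varepsilon+1)_+\}.$$

Given estimates $\widehat\Psi_N(\phi)$ for $\phi\in\mathcal F$, let $\widehat P_N$ minimize $\max_{\phi\in\mathcal F}|Q\phi-\widehat\Psi_N(\phi)|$ over probability measures $Q$, up to $\varepsilon$. Choosing from a countable dense family makes this measurable.

Every member of BL is within $\varepsilon+2\chi$ of a member of $\mathcal F$ everywhere. Therefore

$$d(Q,P)\le3\max_{\phi\in\mathcal F}|Q\phi-P\phi|+2\varepsilon+4P\chi.$$

Since $\chi\le2\varepsilon(|y|+|f|)$, it follows that for every $\beta$,

$$d(\widehat P_N,P^\beta)\le6\max_{\phi\in\mathcal F}|\widehat\Psi_N(\phi)-P^\beta\phi|+5\varepsilon+8a\varepsilon(1+|\beta|). \tag{13}$$

### B.2 Proof of Theorem 1 and Corollary 6

Strong convexity and (6) give, on $\mathcal E$,

$$|\widehat\beta_{N,\lambda}|\le\lambda^{-1}\sqrt L\operatorname{rms}(\ell'(y_i,0))\le C_a(1+\operatorname{rms}(y)), \tag{14}$$

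where $\ell'$ denotes a subgradient if necessary.

If the loss is Lipschitz, replace it by its Moreau envelope with parameter $\varepsilon^2$. This changes the loss by at most $a^2\varepsilon^2/2$. By strong convexity, it changes the minimizer by at most $C_a\varepsilon$. The new derivative is bounded by $a$ and is $\varepsilon^{-2}$-Lipschitz. We may thus assume that $\ell'$ is $b$-Lipschitz, with $b=\max\{a,\varepsilon^{-2}\}$, and that (14) holds.

Run gradient descent from zero with step size $\eta=1/(a+bL)$. Its iterates are

$$\beta_t=-\eta\sum_{s\le t}(1-\eta\lambda)^{t-s}v_s,\qquad v_t=\frac1N\sum_ix_i\,\ell'(y_i,x_i^\top\beta_{t-1}).$$

This is (2) with $B_t=I$. On $\mathcal E$, each step contracts distances by the factor $1-\eta\lambda$. Hence some $T=T(a,\varepsilon)$ gives $|\beta_T-\widehat\beta_{N,\lambda}|\le\varepsilon|\widehat\beta_{N,\lambda}|$.

For each $\phi\in\mathcal F$, this algorithm and the score $\phi(y,x^\top\beta_T)$ satisfy Assumption 5, with a constant depending only on $a$ and $\varepsilon$. Apply Theorem 3 with accuracy $\varepsilon/|\mathcal F|$ and set $c=1/(D+1)$. Under (5),

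$$(1+p/n)^D/n\le2^D(C^{-1}+C^{-D-1}).$$

For large $C$, we conclude that $\mathbb E\max_{\phi\in\mathcal F}|\widehat\Psi_N(\phi)-P^{\beta_T}\phi|\le2\varepsilon$. Use (13) and (14) on $\mathcal E$, and $d\le2$ on its complement. This gives $\mathbb E\,d(\widehat P_N,P_N)\le C_a\varepsilon$ and proves Theorem 1.

For the corollary, monotonicity of the subdifferential of the empirical loss gives

$$|\widehat\beta_{N,\lambda}-\widehat\beta_{N,\lambda'}|\le a|\lambda-\lambda'|\,|\widehat\beta_{N,\lambda'}|.$$

Take a grid of mesh $\varepsilon$ in $[1/a,a]$. Apply Theorem 1 at each grid point, with accuracy $\varepsilon$ divided by the number of points, and use the nearest grid point elsewhere. By (14), the expected supremum is at most $C_a\varepsilon$. The tuning claim follows by using the uniform bound twice. ∎

### B.3 Proof of Theorem 2

Gradient descent for squared loss is already polynomial, so only the score needs approximation. Let $y^\circ=[y]_{1/\varepsilon}$, $\eta=1/(L+a)$, and $T=\lceil(a/\eta)\log(1/\varepsilon)\rceil$. Put

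$$\beta^\circ=\eta\sum_{t=0}^{T-1}\big(I-\eta(\widehat\Sigma_N+\lambda I)\big)^t\,\frac1N\sum_ix_iy_i^\circ.$$

Let $\mathcal G$ be the intersection of $\mathcal E$, the event in Assumption 4, and $\{\operatorname{rms}(y)\le2a\}$. By Chebyshev's inequality, $\mathbb P(\mathcal G^c)\le C_a/N$.

The vectors $\sum_ix_iy_i$ and $\sum_ix_iy_i^\circ$ lie in the range of $\widehat\Sigma_N$. On $\mathcal G$, the spectrum of $\widehat\Sigma_N+\lambda I$ on that range lies in $[1/a,L+a]$. Summing the geometric series gives

$$|\beta^\circ|\le C_a,\qquad|\beta^\circ-\widehat\beta_{N,\lambda}|\le C_a\big(\varepsilon+\operatorname{rms}(y-y^\circ)\big)\quad\text{on }\mathcal G. \tag{15}$$

Assumption 2 gives $\mathbb E\operatorname{rms}(y-y^\circ)\le a^2\varepsilon$.

For $\phi\in\mathcal F$, let $\phi^\circ(y,f)=\int\phi(y,f+\varepsilon s)\kappa(s)\,ds$. Then $|\phi^\circ-\phi|\le C\varepsilon$, and Bernstein's inequality gives $|\partial_f^j\phi^\circ|\le\varepsilon^{-j}$. Let $G_\phi(z_0;S_N)$ be the Taylor polynomial of $\phi^\circ(y_0,\cdot)$ at zero, of degree $M-1$, evaluated at $x_0^\top\beta^\circ$.

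On $\mathcal G$, the conditional expectation of the absolute Taylor remainder is at most

$$\frac{(C_a\sqrt M/\varepsilon)^M}{M!}\le\Big(\frac{eC_a}{\varepsilon\sqrt M}\Big)^M.$$

Taking $M=\lceil(2eC_a/\varepsilon)^2\rceil$, with $C_a\ge1$, makes this at most $\varepsilon$. Hence

$$\max_{\phi\in\mathcal F}\big|\mathbb E[G_\phi\mid S_N]-P^{\beta^\circ}\phi\big|\le C_a\varepsilon\quad\text{on }\mathcal G. \tag{16}$$

Each $G_\phi$ has the tree expansion used in Appendix A.4, with at most $D=MT\le C_a\varepsilon^{-2}\log(1/\varepsilon)$ edges. Define $\widehat\Psi_N(\phi)$ by (4) with this surrogate and this $D$. Then (12) holds with a constant depending on $a$ and $\varepsilon$. It holds at $N=\infty$ too, where only the trees with no coinciding vertices remain and their expectations sum to the population score.

Under (5) with any $c\le1/(D+1)$ and large $C$, the sum of (12) over $\mathcal F$ and the probability $\mathbb P(\mathcal G^c)$ are each at most $\varepsilon$. Combine (13), (15), and (16) on $\mathcal G$, and use $d\le2$ on its complement. ∎

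## C PROOFS RELATED TO Theorems 4 and 5

### C.1 A Hidden Direction

Let $\gamma$ be the standard normal density, $w$ a probability density on $\mathbb R$, and $k\ge2$ an integer. Let $\zeta$ satisfy

$$|\zeta|\le w/2,\qquad\int s^j\zeta(s)\,ds=0\quad(0\le j<k). \tag{17}$$

Suppose that $2w/\gamma\le\Lambda$ for some $\Lambda\ge2$.

For a unit vector $v$, define two distributions $P_{\pm,v}$. In both, $s=v^\top x$ has density $w$, and the component of $x$ orthogonal to $v$ is an independent standard Gaussian. The response takes values in $\{-1,1\}$, with

$$\mathbb E[y\mid x]=\tfrac12\operatorname{sign}(s)\pm\zeta(s)/w(s).$$

Under either sign, population ridge regression returns $bv$, where $b=\mathbb E|s|/\{2(\mathbb Es^2+\lambda)\}$. The two error distributions $Q_\pm$ do not depend on $v$, and

$$Q_+\phi-Q_-\phi=\int\zeta(s)\big[\phi(1-bs)-\phi(-1-bs)\big]\,ds. \tag{18}$$

**Lemma 11.** *Let $p\ge2$, let $v$ be uniform on the sphere, and put $u=1-\Lambda^{-4n/(p-1)}$. The total variation distance between $\mathbb E_vP_{+,v}^{\otimes n}$ and $\mathbb E_vP_{-,v}^{\otimes n}$ is at most*

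$$n\Lambda\,(u^{k/2}+\Lambda^{-n})^{1/2}.$$

*Proof.* Let $P_0$ be the law of a standard Gaussian $x$ and an independent uniform sign $y$. The densities of $P_{\pm,v}$ with respect to $P_0$ lie in $[0,\Lambda]$. Their difference is $\Delta_v=2y\zeta(v^\top x)/\gamma(v^\top x)$. By (17), its Hermite expansion starts at degree $k$ or higher. Hence

$$|\mathbb E_{P_0}\Delta_v\Delta_{v'}|\le\Lambda^2|v^\top v'|^k.$$

Change the sign in the law of one observation at a time. At each step, the other $n-1$ observations have the same joint law with $v$ before and after the change. Let $\pi$ be the posterior of $v$ given them. The step costs at most

$$\mathbb E\Big\|\int\Delta_v\,\pi(dv)\Big\|_{L^2(P_0)}\le\Lambda\big(\mathbb E|v^\top v'|^k\big)^{1/2}$$

in total variation. Here $v$ is the true direction and $v'$ is a conditionally independent draw from $\pi$.

The joint law of $v$ and those observations has density at most $\Lambda^n$ with respect to the law under which they are drawn from $P_0$ independently of $v$. Under the latter law, $v'$ is independent of $v$. Then $(v^\top v')^2$ is $\mathrm{Beta}(1/2,(p-1)/2)$, which is stochastically smaller than $\mathrm{Beta}(1,(p-1)/2)$. It follows that

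$$\mathbb P\{(v^\top v')^2\ge u\}\le\Lambda^n(1-u)^{(p-1)/2}=\Lambda^{-n}.$$

Thus $\mathbb E|v^\top v'|^k\le u^{k/2}+\Lambda^{-n}$. Summing over the $n$ steps finishes the proof. ∎

If the bound in Lemma 11 is at most $1/2$, the two mixtures share mass at least $1/2$. By the triangle inequality, every estimator then has worst-case expected error at least $d(Q_+,Q_-)/4$.

### C.2 Proof of Theorem 4

Take $w=\gamma$ and $\Lambda=2$. For even $k$, put $h=k^{-1/2}$, $s_j=(j-k/2)h$, and $\pi_j=\binom kj2^{-k}$ for $0\le j\le k$. Let $I_j$ be the interval of length $h$ centered at $s_j$. Define

$$\zeta=\frac{(-1)^j\pi_j}{6h}\ \text{ on }I_j,\qquad\zeta=0\ \text{ elsewhere}.$$

Its moments of degree below $k$ vanish, because they are $k$th differences of polynomials of degree below $k$.

For $0\le m\le k/2$,

$$\frac{\pi_{k/2\pm m}}{\pi_{k/2}}=\prod_{l=1}^m\Big(1-\frac m{k/2+l}\Big)\le e^{-m^2/k}.$$

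Together with $\pi_{k/2}\le h$, this gives $\pi_j\le he^{-s_j^2}$. On $I_j$ we have $s^2\le2s_j^2+1/4$, so $e^{-s_j^2}\le3\gamma(s)$. Thus (17) holds.

Let $W(s)=(-1)^j\operatorname{dist}(s,\partial I_j)$ on the intervals with $|s_j|\le1$, and let $W=0$ elsewhere. Here $b=1/\{\sqrt{2\pi}(1+\lambda)\}$, and $\phi(e)=bW((1-e)/b)$ belongs to BL. By (18),

$$Q_+\phi-Q_-\phi=b\int\zeta(s)\big[W(s)-W(s+2/b)\big]\,ds.$$

Under the weights $\pi_j$, the points $s_j$ have mean zero and variance $1/4$. By Chebyshev's inequality,

$$\int\zeta W=\frac h{24}\sum_{|s_j|\le1}\pi_j\ge\frac h{32}.$$

Since $2/b>5$, the shifted function meets only intervals with $s_j\le-3$. These have total weight at most $1/36$, so the shifted term contributes at most $h/432$. Therefore $d(Q_+,Q_-)\ge b/(36\sqrt k)$.

For $p\ge n\ge2$, the quantity $u$ in Lemma 11 satisfies $u\le\min\{1-2^{-8},6n/p\}$. Hence $\log(1/u)\ge c_1\log(e+p/n)$ for an absolute constant $c_1>0$. Let $k$ be the least even integer with $k\ge8\log n/\log(1/u)$. The total variation bound is then at most $2n(n^{-4}+2^{-n})^{1/2}$, which is below $1/2$ for large $n$. Since $k\le2+C\log n/\log(e+p/n)$, the theorem follows. ∎

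### C.3 Proof of Theorem 5

Choose a real Schwartz function $\zeta_\infty$ whose Fourier transform vanishes near zero, scaled so that $\int|\zeta_\infty|=1/4$. All its moments vanish. Fix an integer $k>4/\theta$. For $R>1$, set

$$\zeta=\zeta_\infty\mathbf 1_{[-R,R]}-g_R\mathbf 1_{[-1,1]},\qquad w=2|\zeta|+\Big(1-2\int|\zeta|\Big)\gamma,$$

where $g_R$ is the polynomial of degree below $k$ that makes the moments of $\zeta$ of degree below $k$ vanish.

As $R\to\infty$, $g_R\to0$ uniformly on $[-1,1]$. For large $R$, therefore, $w$ is a density, (17) holds, and $w/\gamma$ is bounded. Moreover,

$$w\le2|\zeta_\infty|+\mathbf 1_{[-1,1]}+\gamma.$$

This gives moment bounds $\mu_r$ for all unit linear forms in $x$, independent of $k$, $R$, and $p$.

As $R\to\infty$, the coefficient $b$ tends to some $b_\infty>0$, and $Q_\pm$ converge weakly to limits that do not depend on $k$. By (18), equality of these limits would make $\zeta_\infty$ periodic with period $2/b_\infty$. That is impossible for a nonzero Schwartz function. Call the distance between the limits $8\varepsilon_0$, and fix $R=R(k)$ so that $d(Q_+,Q_-)\ge4\varepsilon_0$.

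Now $\Lambda$ does not depend on $p$. For $n=\lfloor p^{1-\theta}\rfloor$ we have $u=O(p^{-\theta})$. Since $k>4/\theta$, the bound in Lemma 11 tends to zero as $p\to\infty$. Every estimator therefore has worst-case expected error at least $\varepsilon_0$ for large $p$. ∎
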